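\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\tth}{\theta^*}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\pth}{\widetilde{\theta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Curated Bags With and Without an Oracle:\\ Sharp Rates for Learning from Aggregate Responses}
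\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear regression on $n$ subgaussian samples in $\R^d$ whose responses are released only as averages over disjoint bags of size at least $k$.
Javanmard, Fahrbach, and Mirrokni showed that if an oracle clusters the samples by their true expected responses, then event-level least squares has risk $O((k\log(n)\norm{\tth}^2+\sigma^2d)/n)$.
Under the same assumptions, we prove that for $k\ge2$ the exact worst-case order is
\[
\frac{kL(d+kL)}{n^2}\norm{\tth}^2+\frac{\sigma^2D}{n},
\qquad L=\log\frac{en}{k},\quad D=\min\Big\{d,\frac dk+L\Big\},
\]
which improves both terms.
We then remove the oracle, and show that their \texttt{PriorBoost} algorithm converges geometrically from any starting point, for every subgaussian design.
Finally, we prove that the minimax risk over all adaptive bagging procedures and all estimators has order $\sigma^2d^2/(nD)$ when $n\gtrsim kd$.
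With equal bags and growing slices, \texttt{PriorBoost} attains this rate in high dimensions, given enough samples.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In \emph{learning from aggregate responses}, the features of every sample are visible but its response is not.
The samples are grouped into disjoint \emph{bags}, and one average is published per bag.
A lower limit $k$ on the bag size protects the individuals.
A learner who may choose the bags would like to know how to choose them, and how much accuracy this protection costs.

\citet{jfm} proposed to group samples with similar predicted responses, by one-dimensional $k$-means clustering with a size constraint.
Their main guarantee, the first theorem of their Section~4, concerns the linear model with subgaussian features and a well-conditioned covariance $\Sigma$.
If the predictions come from the true parameter $\tth$ and $n=\Omega(d)$, then with probability at least $1-1/n-2e^{-cd}$,
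\begin{equation}\label{eq:old}
\E\big[\norm{\hth-\tth}_2^2\mid X\big]\le C\,\frac{k\log(n)\norm{\tth}_2^2+\sigma^2d}{n\,\sigma_{\min}(\Sigma)}.
\end{equation}
Because $\tth$ is unknown, they also introduced \texttt{PriorBoost}, which bags each new slice of data using the model fitted to the previous slice.
Its convergence was observed in experiments but not proved.

This leaves three questions: whether \eqref{eq:old} is the right rate, whether \texttt{PriorBoost} can replace the oracle, and what the best procedure without an oracle achieves.
We address all three for the linear model.

\subsection{Problem statement}

Let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $y=X\tth+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$.
Given a partition into bags, let $P$ be the orthogonal projection of $\R^n$ that replaces each entry by the mean of its bag.
The learner observes $Py$.
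The \emph{event-level} estimator is
\begin{equation}\label{eq:est}
\hth\in\argmin_{\theta}\norm{Py-X\theta}^2 .
\end{equation}
Here $\norm{\cdot}$ is the Euclidean norm.
A random vector $x$ is \emph{$K$-subgaussian} if $\E\exp(\ip{x}{v}^2/K^2)\le2$ for all unit vectors $v$.

\begin{assumption}\label{ass}
The $x_i$ are i.i.d.\ and centered, with covariance $\Sigma\succ0$, and $\Sigma^{-1/2}x_i$ is $K$-subgaussian.
\end{assumption}

This assumption and the condition $n\ge2k$ are in force throughout.
We measure error by $\norm{v}_\Sigma^2=v^\sT\Sigma v$.
The hypotheses of \eqref{eq:old} are that $x_i$ is $\kappa$-subgaussian and that the eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]$.
They imply Assumption~\ref{ass} with $K=\kappa/\sqrt{C_{\min}}$, and they make $\norm{\cdot}_\Sigma$ equivalent to $\norm{\cdot}$.
Unless stated otherwise, $c,C>0$ depend only on $K$ and may change between occurrences.
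We write
\[
L=L_n=\log(en/k),\qquad D=D_n=\min\{d,\;d/k+L_n\},
\]
and note that $\log(en)\le kL\le n$.

\begin{definition}\label{def:sorted}
A \emph{sorted bagging} with prior $\pth\in\R^d$ orders the samples by their scores $\ip{x_i}{\pth}$ and cuts the list into consecutive bags with sizes in $\{k,\dots,2k-1\}$.
Ties are broken by independent uniform keys, and conditioning on $X$ or on the scores includes these keys.
The cut positions may depend on $X$ and $\pth$, but not on $\varepsilon$.
\end{definition}

The dynamic program of \citet[Appendix D]{jfm} for size-constrained $k$-means returns a sorted bagging whose cuts depend only on the scores.
When the number of bags is fixed at $n/k$, the solution is to cut after every $k$ samples.

\subsection{Overview of our approach and contributions}

The proof of \eqref{eq:old} uses only the Euclidean norm of the residual $(I-P)X\tth$.
We use two more facts about sorted bags.
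First, the norms of the residual on the individual bags are \emph{summable}, so the residual acts like a vector with $O(k)$ nonzero entries.
Second, sorting along one direction cannot erase the signal in another direction, so a round of bagging makes progress even when the prior is bad.

\begin{itemize}
\item {\bf Sharp oracle rate.}
In Section~\ref{sec:oracle}, we improve the bias term of \eqref{eq:old} by a factor $(d+kL)/n$ and its variance term by a factor $D/d$.
A matching lower bound shows that the new dependence on $n,d,k,\sigma$, and $\norm{\tth}$ is optimal.

\item {\bf Arbitrary priors.}
In Section~\ref{sec:prior}, we show that one round contracts the error of any prior, up to a small additive term.

\item {\bf Convergence without an oracle.}
In Section~\ref{sec:alg}, we deduce that \texttt{PriorBoost} converges geometrically for every subgaussian design.
For bounded $k$, after $O(\log n)$ rounds on slices of size $n$, it matches our improved oracle bound for one slice.

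\item {\bf Minimax rate.}
In Section~\ref{sec:minimax}, we show that the best procedure loses a factor of order $\max\{1,\min\{k,d/L\}\}$ relative to learning from individual responses.
This holds for each subgaussian design.
\end{itemize}

\subsection{Other related work}

The closest follow-up to \citet{jfm} is by \citet{agarwal}.
They bound the error in terms of clustering objectives and condition numbers, for multiple instance regression and for the bag-level loss, and they treat \texttt{PriorBoost} as a heuristic.
We know of no earlier sharpening of \eqref{eq:old} and no convergence proof for \texttt{PriorBoost}.
\citet{loss} give exact asymptotics for Gaussian features and bags that are independent of the data.
The variances of order $\sigma^2d/(kn)$ for the event-level loss and $\sigma^2kd/n$ for the bag-level loss already appear there, for such bags.
\citet{chen} form bags from samples with equal feature values.
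\citet{schmid} studies the asymptotic bias of least squares when both features and responses are averaged along a sorting variable.

Several of our tools are borrowed.
The risk decomposition and the idea of telescoping the ranges of sorted bags come from \citet{jfm}.
The contraction argument resembles the analysis of the randomized Kaczmarz method by \citet{sv}, and it uses a classical conditioning argument for order statistics.
Our minimax lower bound combines a bound on the trace of the Fisher information with the van Trees inequality, as \citet{bho} do under communication constraints.
The matching construction uses the lower barrier of \citet{bss} and a small-ball estimate in the style of \citet{km}.

\section{Oracle bags: The sharp rate}
\label{sec:oracle}

We begin in the setting of \eqref{eq:old}, where the prior is $\tth$.
The proofs for this section are in Appendix~\ref{app:oracle}.

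\subsection{An improved error bound}

\begin{thm}\label{thm:oracle}
Let $n\ge Cd$. For any sorted bagging with prior $\tth$, with probability at least $1-2e^{-kL}-2e^{-cn}$,
\[
\E\big[\norm{\hth-\tth}_\Sigma^2\mid X\big]
\le C\left(\frac{kL(d+kL)}{n^2}\norm{\tth}_\Sigma^2+\frac{\sigma^2D}{n}\right).
\]
\end{thm}

\begin{remark}
We have $2e^{-kL}<1/n$, $d+kL\le2n$, and $D\le d$, so the theorem implies \eqref{eq:old} up to the constants.
For $\sigma=0$ and fixed $k,d$, it replaces the rate $\log(n)/n$ by its square.
For $\sigma=\norm{\tth}_\Sigma=1$, $d=n^{1/2}$, and $k=n^{1/4}$, it replaces $n^{-1/2}$ by $n^{-3/4}$.
\end{remark}

\subsection{A matching lower bound}

No part of this bound can be improved under Assumption~\ref{ass}, including the logarithms.

\begin{thm}\label{thm:sharp}
There are absolute constants $c,C>0$ with the following property.
Let $k\ge2$, $n\ge C(d+k)$, $\rho>0$, and $\sigma\ge0$.
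There are a centered, isotropic, $4$-subgaussian feature distribution and a vector $\tth$ of norm $\rho$ such that every sorted bagging with prior $\tth$, with cuts depending only on the scores, satisfies
\[
\E\big[\norm{\hth-\tth}^2\mid X\big]
\ge c\left(\frac{kL(d+kL)}{n^2}\rho^2+\frac{\sigma^2D}{n}\right)
\]
with probability at least $c$.
\end{thm}

The oracle rate can be smaller than the rate $\sigma^2d/n$ for individual responses.
This is possible because the oracle bags themselves carry information about $\tth$.
The remaining sections make no use of that information.

\section{Extension to arbitrary priors}
\label{sec:prior}

Sorting does not see the scale of the prior, so we measure its error by
\[
\dist(\pth)=\min_{\lambda\in\R}\norm{\tth-\lambda\pth}_\Sigma\le\min\big\{\norm{\tth}_\Sigma,\norm{\tth-\pth}_\Sigma\big\}.
\]
The speed of contraction is governed by a number $\tau$, which we define in three cases.
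\begin{enumerate}
\item[(i)] If the cut positions are fixed in advance, as for equal bags, let $\tau=2k$.
\item[(ii)] Suppose that the cuts depend only on the scores, and that for some $\nu\in(0,1]$ we have
$\E\Var(\ip{x}{w}\mid\ip{x}{u})\ge\nu\norm{w}_\Sigma^2$ whenever $u^\sT\Sigma w=0$.
Then let $\tau=2k/\nu$.
\item[(iii)] For arbitrary cuts and arbitrary features, let $\tau=256k^2$.
\end{enumerate}
The condition in (ii) holds with $\nu=1$ for Gaussian features, and with an absolute constant $\nu$ for log-concave features.
We verify this in Appendix~\ref{app:prior}, which also contains the proofs for this section.

\begin{lemma}[Retained signal]\label{lem:signal}
Fix $\pth$ and $w$ with $\pth^\sT\Sigma w=0$. A sorted bagging with prior $\pth$ satisfies
$\E\norm{PXw}^2\ge n\norm{w}_\Sigma^2/\tau$.
\end{lemma}

A discrete design can be singular with positive probability, so we bound the risk on the event
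\[
\cG=\big\{\norm{\Sigma^{-1/2}X^\sT X\Sigma^{-1/2}/n-I}_{\rm op}\le1/4\big\}.
\]
It has probability at least $1-2e^{-cn}$ when $n\ge Cd$. Define
\[
\Psi(n)=\frac{\sigma^2D_n}{n}+\frac{kL_n(d+\tau kL_n)}{n^2}\norm{\tth}_\Sigma^2 .
\]

\begin{thm}\label{thm:step}
There is $C_0=C_0(K)\ge1$ such that if $n\ge C_0\tau d$, then for every fixed prior $\pth$,
\[
\max\Big\{\E\big[\norm{\hth-\tth}_\Sigma^2\ind_{\cG}\big],\ \E\dist(\hth)^2\Big\}
\le\Big(1-\frac1{8\tau}\Big)\dist(\pth)^2+C\Psi(n).
\]
\end{thm}

\begin{remark}
\citet{jfm} handle an inexact prior by adding to \eqref{eq:old} a term of order $\epsilon^2\norm{\tth}^2$, where $\epsilon$ is the operator-norm distance between the actual and the oracle bagging projections.
Exchanging one pair of samples between two bags of size $k\ge2$ already gives $\epsilon^2\ge2(k-1)/k^2\ge1/k$, as one sees by testing on the indicator of either bag.
Theorem~\ref{thm:step} needs no agreement between the two partitions.
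\end{remark}

\section{Algorithm}
\label{sec:alg}

We recall \texttt{PriorBoost} from \citet{jfm}, allowing slices of unequal sizes $n_1,\dots,n_T$.
\begin{enumerate}
\item Bag the first slice at random, and compute $\hth^{(1)}$ by \eqref{eq:est}.
\item For $t=2,\dots,T$, form a sorted bagging of slice $t$ with prior $\hth^{(t-1)}$. Compute $\hth^{(t)}$ by \eqref{eq:est} from this slice alone.
\end{enumerate}
The original algorithm uses equal slices and $k$-means cuts, so case (iii) always applies to it.
Let $\cG_T$ be the event $\cG$ for the last slice.
The following theorem is proved in Appendix~\ref{app:alg}.

\begin{thm}\label{thm:pb}
Let $\mathcal R_T=\E[\norm{\hth^{(T)}-\tth}_\Sigma^2\ind_{\cG_T}]$ and $n_0=\lceil C_0\tau d\rceil$.
\begin{enumerate}
\item[(a)] With $T\ge2$ slices of size $n\ge n_0$,
\[
\mathcal R_T\le e^{-(T-1)/(8\tau)}\norm{\tth}_\Sigma^2+C\tau\Psi(n).
\]
\item[(b)] Given $N\ge4n_0$ samples, let $T=\lfloor N/(2n_0)\rfloor$ and
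$n_t=n_0+\big\lfloor\frac{N}{64\tau}(1-\frac1{8\tau})^{(T-t)/4}\big\rfloor$.
Then $\sum_{t=1}^Tn_t\le N$ and
\[
\mathcal R_T\le C\,\frac{\sigma^2\tau^2D_N}{N}
+C\left(\frac{\tau^3kL_N(d+\tau kL_N)}{N^2}+e^{-cN/(\tau^2d)}\right)\norm{\tth}_\Sigma^2 .
\]
\end{enumerate}
\end{thm}

\begin{remark}
Take $T\ge1+16\tau\log n$ in part (a).
For bounded $k$, the result has the order of Theorem~\ref{thm:oracle}, for every subgaussian design.
For growing $k$ and $\tau=O(k)$, it has order at most
\[
\frac{\sigma^2(d+kL)}{n}+\frac{k^2L(d+k^2L)}{n^2}\norm{\tth}_\Sigma^2 .
\]
This is within a constant factor of \eqref{eq:old}, or smaller, once $d\ge kL$ and $n\ge C(kd+k^3L)$.
In both comparisons $n$ is the size of one slice. Part (b) accounts for all the samples used.
\end{remark}

\section{Comparison with optimal bagging}
\label{sec:minimax}

Now let $X$ contain all $N$ samples, and let $\sigma>0$.
A \emph{procedure} sees $X$, knows $\Sigma$, and may randomize.
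It queries the mean responses of disjoint bags of size at least $k$, choosing each bag after seeing the earlier answers, and it outputs any estimate $\hth$.
Define
\[
R_\rho(X)=\inf_{\text{procedures}}\ \sup_{\norm{\tth}_\Sigma\le\rho}\E\big[\norm{\hth-\tth}_\Sigma^2\mid X\big].
\]
The proofs for this section are in Appendix~\ref{app:minimax}.

\begin{thm}\label{thm:minimax}
Let $N\ge Ckd$. With probability at least $1-e^{-kL_N}-Ce^{-cN/k}$, for all $\rho\in(0,\infty]$,
\[
c\min\Big\{\rho^2,\frac{\sigma^2d^2}{ND_N}\Big\}\le R_\rho(X)\le C\min\Big\{\rho^2,\frac{\sigma^2d^2}{ND_N}\Big\}.
\]
The lower bound also holds for the minimax risk in which the expectation includes $X$.
The rate $\sigma^2d^2/(ND_N)$ is attained by bag-level least squares, with bags chosen before any response is seen.
\end{thm}

The ratio of this rate to $\sigma^2d/N$ is $d/D_N\asymp\max\{1,\min\{k,d/L_N\}\}$.
Hence, for unrestricted $\tth$, the rate $\sigma^2d/N$ is attainable without an oracle if and only if $\min\{k,d/L_N\}$ is bounded.
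When $d\ge kL_N$, the minimax rate is $\sigma^2kd/N$, and random bags attain it under the bag-level loss.
Under the event-level loss, random bags are inconsistent \citep{jfm}, but adaptive sorting reaches the same rate.

\begin{coro}\label{cor:opt}
Assume case (i) or (ii), and allow the constants to depend on $\nu$.
Let $\rho<\infty$ and $S=\max\{1,\rho^2/\sigma^2\}$. Suppose that
\[
d\ge kL_N\qquad\text{and}\qquad N\ge C\big(k^2d\log(2kS)+Sk^4L_N\big).
\]
Run \texttt{PriorBoost} as in Theorem~\ref{thm:pb}(b), and project its output onto $\{\norm{\theta}_\Sigma\le\rho\}$ in the norm $\norm{\cdot}_\Sigma$.
Its risk is at most $C\min\{\rho^2,\sigma^2kd/N\}$ for every $\tth$ in this ball, which is minimax optimal up to a constant factor.
\end{coro}

\section*{Conclusion}
We have determined the worst-case risk of oracle $k$-means bags, proved that \texttt{PriorBoost} converges without an oracle, and found the minimax cost of aggregation in linear regression.
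We do not know whether $\tau=O(k)$ is valid for $k$-means cuts on all subgaussian designs, and we do not claim that \texttt{PriorBoost} is optimal when $d\ll kL_N$.
Generalized linear models are not covered by our analysis.

\begin{thebibliography}{12}

\bibitem[Agarwal et~al.(2024)]{agarwal}
S.~Agarwal, Y.~Makhija, R.~Saket, and A.~Raghuveer.
Aggregating data for optimal and private learning. arXiv:2411.19045, 2024.

\bibitem[Barnes et~al.(2019)]{bho}
L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur.
Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890, 2019.

\bibitem[Batson et~al.(2012)]{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[Chen et~al.(2023)]{chen}
L.~Chen, G.~Fu, A.~Karbasi, and V.~Mirrokni.
Learning from aggregated data: Curated bags versus random bags. arXiv:2305.09557, 2023.

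\bibitem[Gill and Levit(1995)]{gl}
R.~D. Gill and B.~Y. Levit.
Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem[Javanmard et~al.(2024a)]{jfm}
A.~Javanmard, M.~Fahrbach, and V.~Mirrokni.
PriorBoost: An adaptive algorithm for learning from aggregate responses. arXiv:2402.04987, 2024a.

\bibitem[Javanmard et~al.(2024b)]{loss}
A.~Javanmard, L.~Chen, V.~Mirrokni, A.~Badanidiyuru, and G.~Fu.
Learning from aggregate responses: Instance level versus bag level loss functions. arXiv:2401.11081, 2024b.

\bibitem[Koltchinskii and Mendelson(2015)]{km}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

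\bibitem[Schmid(2006)]{schmid}
M.~Schmid.
The effect of single-axis sorting on the estimation of a linear regression. Sonderforschungsbereich 386, Paper 472, University of Munich, 2006.

\bibitem[Strohmer and Vershynin(2009)]{sv}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15(2):262--278, 2009.

\bibitem[Vershynin(2018)]{hdp}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\newpage
\appendix

\section{Missing analysis from Section~\ref{sec:oracle}}
\label{app:oracle}

In all appendices we assume $\Sigma=I$.
This loses nothing, since replacing $x_i$ by $\Sigma^{-1/2}x_i$ and each parameter $\theta$ by $\Sigma^{1/2}\theta$ preserves scores, bags, responses, and losses.

\subsection{Preliminary estimates}

We use the following form of \citet[Theorem 4.6.1]{hdp}.
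If $X$ has $n$ independent, centered, isotropic, $K$-subgaussian rows, then $\eta:=\norm{X^\sT X/n-I}_{\rm op}$ is at most $C\max\{\delta,\delta^2\}$ with probability at least $1-2e^{-t^2}$, where $\delta=(\sqrt d+t)/\sqrt n$.
For $n\ge Cd$, it follows that
\begin{equation}\label{eq:cov}
\prob(\cG^c)=\prob(\eta>1/4)\le2e^{-cn},\qquad \E\eta^2\le Cd/n.
\end{equation}

For $B\subseteq[n]$, let $z_B=|B|^{-1/2}\sum_{i\in B}x_i$.
For any partition, $X^\sT PX=\sum_Bz_Bz_B^\sT$ and $\norm{PX}_F^2=\sum_B\norm{z_B}^2$.
Let $F$ be the maximum of $\sum_B\norm{z_B}^2$ over all families of disjoint sets of size at least $k$.
For $s\in\R^n$, define
\[
\norm{s}_*=\max_{|B|=2k}\norm{s_B},\qquad\text{and let}\qquad M=\max_{\norm v=1}\norm{Xv}_* .
\]

\begin{lemma}\label{lem:subsets}
Fix $v\in\R^d$.
\begin{enumerate}
\item[(a)] We have $\E\norm{Xv}_*^4\le C(kL)^2\norm v^4$ and $\E M^4\le C(d+kL)^2$.
With probability at least $1-e^{-kL}$, both $\norm{Xv}_*^2\le CkL\norm v^2$ and $M^2\le C(d+kL)$.
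\item[(b)] We have $\E F\le CnD$. With probability at least $1-e^{-kL}$,
\begin{equation}\label{eq:allbags}
\norm{z_B}^2\le C(d+|B|L)\quad\text{for all $B$ with }|B|\ge k.
\end{equation}
If \eqref{eq:allbags} and $\cG$ both hold, then $F\le CnD$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\norm v=1$. For $|B|=2k$, independence gives $\E\exp(\norm{(Xv)_B}^2/K^2)\le2^{2k}$.
Since $\binom n{2k}2^{2k}\le e^{2kL}$, Markov's inequality and a union bound give
\[
\prob\big(\norm{Xv}_*^2\ge K^2(2kL+t)\big)\le e^{-t}.
\]
The unit sphere has a $\frac12$-net of size at most $5^d$, and $M$ is at most twice the maximum over this net. Thus
\[
\prob\big(M^2\ge4K^2(2kL+d\log5+t)\big)\le e^{-t}.
\]
Integrating these tails gives the moment bounds, and $t=kL+\log2$ gives the last claim.

(b) For fixed $B$, the vector $z_B$ is $C$-subgaussian \citep[Proposition 2.6.1]{hdp}.
The same net therefore gives $\prob(\norm{z_B}^2\ge C(d+t))\le e^{-t}$.
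There are at most $(en/j)^j\le e^{jL}$ sets of size $j\ge k$.
Apply the tail bound to each of them with $2jL+t$ in place of $t$, and note that $\sum_{j\ge1}e^{-jL}\le1$.
With probability at least $1-e^{-t}$, we obtain $\norm{z_B}^2\le C(d+|B|L+t)$ for all $|B|\ge k$, and hence
\[
F\le Cn\big((d+t)/k+L\big).
\]
Also $F\le\norm X_F^2$, which has mean $nd$ and is at most $5nd/4$ on $\cG$.
The claims follow by integrating over $t$ and by taking $t=kL$.
\end{proof}

The next lemma is deterministic.

\begin{lemma}[Summable residuals]\label{lem:resid}
Consider a sorted bagging with prior $\pth$. Let $v$ be a multiple of $\pth$, and let $r=(I-P)Xv$.
Then $\sum_B\norm{r_B}\le4\norm{Xv}_*$. Consequently, for every $w$,
\[
|\ip{Xw}{r}|\le4\norm{Xw}_*\norm{Xv}_*,\qquad\norm{X^\sT r}\le4M\norm{Xv}_* .
\]
\end{lemma}

\begin{proof}
The vector $s=Xv$ is monotone in the sorted order.
For the first and last bags, use $\norm{r_B}\le\norm{s_B}\le\norm s_*$.
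For any other bag, comparing the mean with the midrange gives $\norm{r_B}\le\frac12\sqrt{2k}\,(\max_Bs-\min_Bs)$.
By monotonicity, these ranges add up to at most the distance between the means of $s$ on the first and last bags.
Each of those means has absolute value at most $\norm s_*/\sqrt k$.
The total is therefore at most $(2+\sqrt2)\norm s_*$.
Finally, $|\ip{Xw}{r}|\le\sum_B\norm{(Xw)_B}\norm{r_B}\le\norm{Xw}_*\sum_B\norm{r_B}$, and we may maximize over unit vectors $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

On $\cG$, we have $\hth=(X^\sT X)^{-1}X^\sT Py$. Since $P$ does not depend on the noise,
\begin{equation}\label{eq:decomp}
\E\big[\norm{\hth-\tth}^2\mid X\big]
=\norm{(X^\sT X)^{-1}X^\sT(I-P)X\tth}^2+\sigma^2\norm{(X^\sT X)^{-1}X^\sT P}_F^2 .
\end{equation}
The eigenvalues of $X^\sT X/n$ lie in $[3/4,5/4]$, so \eqref{eq:decomp} is within a factor of $2$ of
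\begin{equation}\label{eq:proxy}
\frac{\norm{X^\sT(I-P)X\tth}^2+\sigma^2\norm{PX}_F^2}{n^2}.
\end{equation}
By Lemma~\ref{lem:resid}, this is at most $(16M^2\norm{X\tth}_*^2+\sigma^2F)/n^2$.
Now apply Lemma~\ref{lem:subsets} and \eqref{eq:cov}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We have $D\le(d-1)/k+2\min\{d,L\}$. For each of the three quantities
\[
\frac{\rho^2kL(d+kL)}{n^2},\qquad\frac{\sigma^2(d-1)}{kn},\qquad\frac{\sigma^2\min\{d,L\}}{n},
\]
we give a design for which \eqref{eq:proxy} is at least a constant multiple of it, with constant probability.
The theorem follows by choosing the design for the largest quantity and intersecting with $\cG$.
Indeed, $\prob(\cG^c)$ is as small as we wish when $C$ is large.

\paragraph{First quantity.}
Let $\beta\sim\mathrm{Bernoulli}(k/n)$ and $\zeta=\pm(1+\sqrt L\,\beta)/Z$, with an independent uniform sign, where $Z$ is chosen so that $\E\zeta^2=1$.
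Since $kL\le n$, we have $1\le Z\le2$.
Also $\zeta^2\le2+2L\beta$, so $\E e^{\zeta^2/2}\le e(1+e)<16$.
By Jensen's inequality, $\zeta$ is $\sqrt8$-subgaussian.
Take $x=(\zeta,g)$ with an independent $g\sim N(0,I_{d-1})$, and let $\tth=\rho e_1$.
This design is isotropic, with subgaussian constant at most $\sqrt{8+8/3}<4$.

Let $J\sim\mathrm{Bin}(n,k/(2n))$ count the samples at the largest possible value of $\zeta$.
The event $k/4\le J\le3k/4$ has probability at least $1/2$ for $k\ge16$, by Chebyshev's inequality.
For $2\le k<16$, its probability is at least $\prob(J=\lfloor k/2\rfloor)\ge e^{-16}$.
On this event, the last bag $B$ contains these $J$ samples, and its other values of $\zeta$ are smaller by at least $\sqrt L/2$. Hence
\[
W:=\norm{(I-P)Xe_1}^2\ge\frac1{|B|}\sum_{\substack{i,j\in B\\ i<j}}(\zeta_i-\zeta_j)^2\ge\frac{J(|B|-J)}{|B|}\cdot\frac L4\ge\frac{kL}{64}.
\]
Given the scores, $X^\sT(I-P)Xe_1$ has first coordinate $W$, and its other coordinates are independent $N(0,W)$ variables.
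The Paley--Zygmund inequality gives $\prob(\chi_j^2\ge j/2)\ge1/12$ for all $j$.
So, with constant probability, its squared norm is at least $W^2+W(d-1)/2\ge ckL(d+kL)$.

\paragraph{Second quantity.}
Use the same design, and let $m\ge n/(2k)$ be the number of bags.
Given the scores, the last $d-1$ columns contribute a $\chi^2_{m(d-1)}$ variable to $\norm{PX}_F^2$.
It is at least $n(d-1)/(4k)$ with probability at least $1/12$.

\paragraph{Third quantity.}
Let $x$ be uniform on $\{-1,1\}^d$, which is isotropic and $4$-subgaussian.
Put $j=\min\{d,\lfloor\log_2(n/(4k))\rfloor\}\ge c\min\{d,L\}$, and take $\tth$ proportional to $(2^{-1},\dots,2^{-j},0,\dots,0)$.
The score takes $2^j$ values and determines the first $j$ features.
Fewer than $2^j$ bags contain two different scores, and these bags hold at most $2k\cdot2^j\le n/2$ samples.
On all other bags, the first $j$ features are constant.
Thus $\norm{PX}_F^2\ge jn/2$. \qed

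\section{Missing analysis from Section~\ref{sec:prior}}
\label{app:prior}

We first verify condition (ii) for log-concave features. The cases $u=0$ and $w=0$ are trivial.
For orthonormal $u,w$, the pair $(s,\xi)=(\ip xu,\ip xw)$ is isotropic and log-concave.
Its density is therefore bounded by an absolute constant $M_0$ \citep[Theorem 5.14]{lv}.
For any measurable $f$, splitting on whether $|s|\le2$ gives $\prob(|\xi-f(s)|\le t)\le8M_0t+1/4$.
Taking $t=1/(32M_0)$ and $f(s)=\E[\xi\mid s]$ yields $\E\Var(\xi\mid s)\ge t^2/2$.

\subsection{Proof of Lemma~\ref{lem:signal}}

Assume $\norm w=1$, and let $\xi=Xw$.
Fix $0\le a<b\le n$, and let $W$ be the set of samples with ranks $a+1,\dots,b$. We claim that
\begin{equation}\label{eq:window}
\E\Big(\sum_{i\in W}\xi_i\Big)^2\ge\E\sum_{i\in W}\xi_i^2 .
\end{equation}
Fix a set $U$ of $b-a$ indices, and condition on the samples outside $U$.
Let $J$ be the lexicographic interval between the $a$th and $(a+1)$st smallest (score, key) pairs outside $U$, with an infinite endpoint if one of them does not exist.
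The event $W=U$ says exactly that the pair of every sample in $U$ lies in $J$.
Write $J_i$ for the event that the pair of sample $i$ does so.
The samples in $U$ are still i.i.d., so for distinct $i,j\in U$, under this conditioning,
\[
\E\big[\xi_i\xi_j\ind_{\{W=U\}}\big]=\big(\E[\xi_i\ind_{J_i}]\big)^2\,\prob(J_i)^{|U|-2}\ge0 .
\]
Removing the conditioning and summing over $U,i,j$ proves \eqref{eq:window}.

\paragraph{Case (i).}
We have $\norm{P\xi}^2\ge\frac1{2k}\sum_B(\sum_{i\in B}\xi_i)^2$.
Applying \eqref{eq:window} to each bag gives $\E\norm{P\xi}^2\ge n/(2k)$.

\paragraph{Case (ii).}
Given the scores, the bags are fixed and the $\xi_i$ are independent.
The conditional second moment of a bag sum is at least the sum of the conditional variances.
Hence $\E\norm{P\xi}^2\ge n\nu/(2k)$.

\paragraph{Case (iii).}
We compare the bags with longer windows whose positions are fixed.
Index the samples by rank, and let $h=64k^2$.
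For $a\in\{0,\dots,h-1\}$, cut $[n]$ after every position congruent to $a$ modulo $h$.
Let $V_a$ have one row $h^{-1/2}\ind_W^\sT$ for each resulting window $W$.
Then $\norm{V_a}_{\rm op}\le1$, and \eqref{eq:window} gives $\E\norm{V_a\xi}^2\ge n/h$.

Let $r=(I-P)\xi$ and $R_j=\sum_{i\le j}r_i$, so that $R_0=R_n=0$.
Since $r$ sums to zero on each bag, $R_j^2\le2k\norm{r_B}^2$ for $j\in B$.
Therefore $\sum_jR_j^2\le4k^2\norm\xi^2$.
The sum of $r$ over a window is the difference of $R$ at its two ends, so
\[
\frac1h\sum_a\norm{V_ar}^2\le\frac1h\sum_a\frac4h\sum_{j\equiv a}R_j^2\le\frac{16k^2}{h^2}\norm\xi^2=\frac{\norm\xi^2}{4h}.
\]
Now average the inequality $\norm{V_a\xi}^2\le2\norm{P\xi}^2+2\norm{V_ar}^2$ over $a$, and take expectations.
This gives $n/h\le2\E\norm{P\xi}^2+n/(2h)$, so $\E\norm{P\xi}^2\ge n/(256k^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:step}}

Write $\tth=v+w$, where $v$ is the orthogonal projection of $\tth$ onto the span of $\pth$.
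Then $\norm v\le\norm\tth$ and $\norm w=\dist(\pth)$.
Let $H=X^\sT X/n$, $r=(I-P)Xv$, and $q=\norm{PXw}/\sqrt n$. On $\cG$, define
\[
a=\tfrac1nH^{-1}X^\sT PXw,\qquad b=\tfrac1nH^{-1}X^\sT r .
\]
The first term of \eqref{eq:decomp} is then
\[
\norm{w-a+b}^2=\norm w^2-2\ip wa+\norm{a-b}^2+2\ip wb .
\]
We bound the last three terms on $\cG$.

First, $\norm{X(H^{-1}-I)}_{\rm op}/\sqrt n$ is the maximum of $|1-\lambda|/\sqrt\lambda$ over the eigenvalues $\lambda$ of $H$, which is at most $2\eta$. Hence
\[
\ip wa=q^2+\tfrac1n\ip{X(H^{-1}-I)w}{PXw}\ge q^2-2\eta\norm wq\ge\tfrac78q^2-8\eta^2\norm w^2 .
\]
Second, $\norm a^2\le\norm{H^{-1}}_{\rm op}\,q^2\le\frac43q^2$, and so
\[
\norm{a-b}^2\le\tfrac98\norm a^2+9\norm b^2\le\tfrac32q^2+9\norm b^2 .
\]
Third, $b=X^\sT r/n+(I-H)b$, and so
\[
2\ip wb\le\tfrac2n|\ip{Xw}r|+\eta^2\norm w^2+\norm b^2 .
\]
Together, these give
\begin{equation}\label{eq:energy}
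\norm{w-a+b}^2\le(1+17\eta^2)\norm w^2-\tfrac14q^2+10\norm b^2+\tfrac2n|\ip{Xw}r| .
\end{equation}

We next take expectations. By Jensen's inequality, $\E q^4\le\E\ip{x_1}w^4\le C\norm w^4$.
Lemma~\ref{lem:signal}, the Cauchy--Schwarz inequality, and \eqref{eq:cov} thus give
\[
\E[q^2\ind_\cG]\ge(1/\tau-Ce^{-cn})\norm w^2 .
\]
By Lemmas~\ref{lem:resid} and~\ref{lem:subsets}(a) and the Cauchy--Schwarz inequality,
\begin{align*}
\E[\norm b^2\ind_\cG]&\le\frac C{n^2}\E\big[M^2\norm{Xv}_*^2\big]\le C\,\frac{kL(d+kL)}{n^2}\norm v^2,\\
\frac2n\E|\ip{Xw}r|&\le C\,\frac{kL}n\norm w\norm v\le\frac{\norm w^2}{16\tau}+C\tau\frac{(kL)^2}{n^2}\norm v^2 .
\end{align*}
By \eqref{eq:cov}, we can choose $C_0$ so that $17\E\eta^2+Ce^{-cn}\le1/(16\tau)$ whenever $n\ge C_0\tau d$.
After multiplying \eqref{eq:energy} by $\ind_\cG$ and taking expectations, the coefficient of $\norm w^2$ is at most
\[
1-\frac1{4\tau}+\frac1{16\tau}+\frac1{16\tau}=1-\frac1{8\tau}.
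\]
The second term of \eqref{eq:decomp} is at most $2\sigma^2F/n^2$ on $\cG$, and $\E F\le CnD$.
This proves the bound on $\E[\norm{\hth-\tth}^2\ind_\cG]$.

Finally, $\dist(\hth)^2\le\norm{\hth-\tth}^2\ind_\cG+\norm\tth^2\ind_{\cG^c}$.
Since $\prob(\cG^c)\le C/n^2$, the expectation of the last term is at most $C\Psi(n)$. \qed

\section{Missing analysis from Section~\ref{sec:alg}}
\label{app:alg}

\subsection{Proof of Theorem~\ref{thm:pb}}

Let $\gamma=1/(8\tau)$ and $\omega_t=\E\dist(\hth^{(t)})^2$.
Whatever happens in the first round, $\omega_1\le\norm\tth^2$.
Slice $t$ is independent of $\hth^{(t-1)}$, so we may apply Theorem~\ref{thm:step} conditionally on the earlier rounds.
It gives $\omega_t\le(1-\gamma)\omega_{t-1}+C\Psi(n_t)$, and for $t=T$ it gives the same bound on $\mathcal R_T$. Therefore
\begin{equation}\label{eq:unroll}
\mathcal R_T\le(1-\gamma)^{T-1}\norm\tth^2+C\sum_{j=0}^{T-2}(1-\gamma)^j\,\Psi(n_{T-j}).
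\end{equation}
Part (a) follows by summing the geometric series.

For part (b), we use $\sum_{j\ge0}(1-\gamma)^{\alpha j}\le1/(\alpha\gamma)$ for $\alpha\in(0,1]$.
It gives $\sum_{t=1}^Tn_t\le N/2+\frac N{64\tau}\cdot\frac4\gamma=N$.
Since $n_{T-j}\ge\frac N{64\tau}(1-\gamma)^{j/4}$, it also gives
\[
\sum_j\frac{(1-\gamma)^j}{n_{T-j}}\le\frac{C\tau^2}N,\qquad
\sum_j\frac{(1-\gamma)^j}{n_{T-j}^2}\le\frac{C\tau^3}{N^2}.
\]
Both $L_n$ and $D_n$ are nondecreasing in $n$, and $T-1\ge N/(8n_0)$.
Substituting these bounds into \eqref{eq:unroll} proves the claim. \qed

\section{Missing analysis from Section~\ref{sec:minimax}}
\label{app:minimax}

We use the notation of Appendix~\ref{app:oracle} with $n=N$.

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}

Fix $X$ and the internal randomness of the procedure.
Its $\ell$th answer is equivalent to
\[
u_\ell=|B_\ell|^{-1/2}\sum_{i\in B_\ell}y_i=\ip{z_\ell}\tth+\sigma g_\ell,\qquad z_\ell=z_{B_\ell}.
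\]
Here $z_\ell$ is a function of $u_1,\dots,u_{\ell-1}$.
Because the bags are disjoint, $g_\ell$ is standard normal given these earlier answers.
Pad the transcript to length $\lfloor N/k\rfloor$ with pure noise, setting $z_\ell=0$ for the added terms.
Its density is proportional to $\prod_\ell\exp(-(u_\ell-\ip{z_\ell}\tth)^2/(2\sigma^2))$, with a constant factor that does not depend on $\tth$.
The gradient of the log-density in $\tth$ is $\sum_\ell g_\ell z_\ell/\sigma$, a sum of martingale differences.
Hence the Fisher information $\mathcal I$ satisfies
\[
\tr\mathcal I(\tth)=\sigma^{-2}\,\E\sum_\ell\norm{z_\ell}^2\le F/\sigma^2\qquad\text{for every }\tth .
\]

Let $\rho<\infty$ and $\alpha=\rho/\sqrt d$.
Draw the coordinates of $\tth$ independently from the density $\alpha^{-1}\cos^2(\pi t/(2\alpha))$ on $[-\alpha,\alpha]$.
This prior is supported in the ball of radius $\rho$, and its Fisher information has trace $J_0=\pi^2d^2/\rho^2$.
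The multivariate van Trees inequality \citep{gl} states that, for a smooth family and a smooth prior vanishing on the boundary of its support, the Bayes risk is at least $d^2/(\E\tr\mathcal I+J_0)$.
So the Bayes risk given $X$ is at least
\[
\frac{d^2}{F/\sigma^2+\pi^2d^2/\rho^2}.
\]
By Lemma~\ref{lem:subsets}(b), $F\le CND$ with probability at least $1-e^{-kL}-2e^{-cN}$, which gives the conditional bound.
The prior does not depend on $X$, so Jensen's inequality and $\E F\le CND$ give the unconditional bound.
The case $\rho=\infty$ follows by monotonicity. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax}}

The estimate $0$ has risk at most $\rho^2$.
The bag-level estimator $(X^\sT PX)^{-1}X^\sT Py$ is unbiased and has risk $\sigma^2\tr(X^\sT PX)^{-1}$.
It therefore suffices to choose the bags from $X$ so that
\begin{equation}\label{eq:goal}
\lambda_{\min}\Big(\sum_Bz_Bz_B^\sT\Big)\ge cND/d .
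\end{equation}

Suppose first that $d>kL$, so that $D\le2d/k$.
Take any fixed partition into $\lfloor N/k\rfloor$ bags of size at least $k$.
The $z_B$ are independent, centered, isotropic, and $C$-subgaussian.
By \eqref{eq:cov}, the left side of \eqref{eq:goal} is at least $\frac34\lfloor N/k\rfloor$ with probability at least $1-2e^{-cN/k}$, as required.

From now on, let $d\le kL$.
By the Paley--Zygmund inequality, there is $p=p(K)>0$ with $\prob(|\ip xv|\ge\frac12)\ge2p$ for all unit vectors $v$.
The sets $\{x:|\ip xv|\ge\frac12\}$ are unions of two half-spaces, so they form a class of VC dimension $O(d)$.
The expected uniform deviation of their empirical frequencies is thus at most $C\sqrt{d/N}$ \citep[Theorem 8.3.23]{hdp}.
By the bounded differences inequality, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:smallball}
\#\{i:|\ip{x_i}v|\ge\tfrac12\}\ge pN\quad\text{for all unit vectors }v .
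\end{equation}
Assume that \eqref{eq:allbags}, \eqref{eq:smallball}, and $\cG$ hold. The rest of the argument is deterministic. Set
\[
C_1=10/p,\qquad C_2=4C_1+1,\qquad h=\min\Big\{d,\Big\lfloor\frac1{C_2}\log\frac{pN}{8k}\Big\rfloor\Big\}.
\]
Since $N\ge Ck$, we have $h\ge1$, and either $h=d$ or $h\ge cL$.
As $D\le\min\{d,2L\}$, it follows that $h\ge cD$.

\begin{lemma}[One good bag]\label{lem:onebag}
Let $Q\succ0$ have eigenvalues $b_1\ge\dots\ge b_d$, and put $s_1=\sum_{j\le h}b_j$ and $s_2=\sum_{j\le h}b_j^2$.
If at most $pN/8$ samples have been used, there is a bag $B$ of $k$ unused samples with
\[
z_B^\sT Q^2z_B\ge cks_2,\qquad z_B^\sT Qz_B\le Cks_1 .
\]
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_d$ be corresponding orthonormal eigenvectors, and define
\[
f(x)=\sum_{j\le h}\frac{b_j^2}{s_2}\ind\{|\ip x{v_j}|\ge\tfrac12\},\qquad
g(x)=\sum_{j\le h}\Big(\frac1h+\frac{b_j}{s_1}\Big)\ip x{v_j}^2 .
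\]
The function $f$ takes values in $[0,1]$, and its sample mean is at least $p$ by \eqref{eq:smallball}.
So $f\ge p/2$ on at least $pN/2$ samples.
The sample mean of $g$ is at most $5/2$ by $\cG$, so $g>C_1$ on at most $pN/4$ samples.
Thus at least $pN/8$ unused samples satisfy both $f\ge p/2$ and $g\le C_1$.

Label each of these samples by the vector $(2\ip x{v_j})_{j\le h}$, with its entries rounded toward zero to integers.
Each label has squared norm at most $4C_1h$. The number of labels is therefore at most
\[
e^{4C_1h}\Big(\sum_{t\in\mathbb Z}e^{-t^2}\Big)^h\le e^{C_2h}\le\frac{pN}{8k}.
\]
Some $k$ samples share a label. Let $B$ consist of them, and let $\bar x$ be their mean, so that $z_B=\sqrt k\,\bar x$.

The points with a given label form a convex set, and $f$ is constant on that set.
Hence $f(\bar x)\ge p/2$, which gives $z_B^\sT Q^2z_B\ge pks_2/8$.
Since $g$ is convex, $g(\bar x)\le C_1$.
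The first $h$ eigendirections thus contribute at most $C_1ks_1$ to $z_B^\sT Qz_B$.
If $h<d$, then by \eqref{eq:allbags} the others contribute at most
\[
b_h\norm{z_B}^2\le\frac{s_1}h\,C(d+kL)\le Cks_1,
\]
because $d\le kL$ and $h\ge cL$.
\end{proof}

We now add bags one at a time, following the lower barrier method of \citet{bss}.
Let $A$ be the sum of $z_Bz_B^\sT$ over the bags chosen so far, and let $\phi=d/(kh)$.
We maintain a number $\lambda$ such that
\begin{equation}\label{eq:invariant}
A\succ\lambda I,\qquad\tr(A-\lambda I)^{-1}\le\phi .
\end{equation}
Initially $A=0$ and $\lambda=-kh$.
We show that one new bag lets us increase $\lambda$ by $\delta=c_1/\phi$, for a small constant $c_1\le1/2$.

By \eqref{eq:invariant}, the eigenvalues of $A-\lambda I$ are at least $1/\phi\ge2\delta$.
So $Q=(A-(\lambda+\delta)I)^{-1}$ is positive definite, $\tr Q\le2\phi$, and
\[
\tr Q-\tr(A-\lambda I)^{-1}=\delta\tr\big(Q(A-\lambda I)^{-1}\big)\le\delta\tr Q^2 .
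\]
Take $z=z_B$ from Lemma~\ref{lem:onebag}.
Since $s_1$ and $s_2$ involve the $h$ largest eigenvalues,
\[
ks_2\ge\frac{kh}d\tr Q^2=\frac{\tr Q^2}\phi,\qquad\frac{s_2}{s_1}\ge\frac{\tr Q^2}{\tr Q}\ge\frac{\tr Q^2}{2\phi}.
\]
For $c_1$ small enough, it follows that
\[
\frac{1+z^\sT Qz}{z^\sT Q^2z}\le\frac C{ks_2}+\frac{Cs_1}{s_2}\le\frac{C\phi}{\tr Q^2}\le\frac1{\delta\tr Q^2}.
\]
The Sherman--Morrison formula now gives
\[
\tr\big(A+zz^\sT-(\lambda+\delta)I\big)^{-1}=\tr Q-\frac{z^\sT Q^2z}{1+z^\sT Qz}\le\tr Q-\delta\tr Q^2\le\phi ,
\]
so \eqref{eq:invariant} is preserved.

After $\lfloor pN/(8k)\rfloor$ steps, the condition $N\ge Ckd$ gives
\[
\lambda_{\min}(A)\ge-kh+\Big\lfloor\frac{pN}{8k}\Big\rfloor\frac{c_1kh}d\ge c\,\frac{Nh}d .
\]
Put the remaining samples in one more bag, which cannot decrease $\lambda_{\min}(A)$.
Since $h\ge cD$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}

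Projection onto the ball does not increase the error, and it caps the squared error at $4\rho^2$.
We have $\tau\le Ck$, $D\le2d/k$, $d+\tau kL\le Ckd$, and $\prob(\cG_T^c)\le2e^{-cN/k}$.
By Theorem~\ref{thm:pb}(b), the risk is at most
\[
C\,\frac{\sigma^2kd}N+C\rho^2\Big(\frac{k^5Ld}{N^2}+e^{-ct}\Big)
\le C\,\frac{\sigma^2kd}N\Big(1+\frac{Sk^4L}N+Sk\,te^{-ct}\Big),\qquad t=\frac N{k^2d}.
\]
The last bracket is bounded by a constant under our condition on $N$.
Since $d^2/D\ge kd/2$, the unconditional lower bound of Theorem~\ref{thm:minimax} has the same order. \qed

\end{document}
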